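\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Deterministic Streaming Algorithms for Non-monotone Submodular
Maximization without Guessing the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Zhang and Zhang proved that a deterministic one-pass algorithm can maximize
a non-negative submodular function with ratio $1/6-\epsilon$ under a cardinality
constraint, and with ratio $\frac{1}{4(d+1)}-\epsilon$ under a $d$-knapsack
constraint. Their proofs maintain a moving family of guesses for the optimum and
rely on a deterministic $1/2$-approximation for unconstrained maximization.

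We give a short, self-contained proof of both results that uses neither tool.
Three sets compete for each arriving element, and one inequality bounds the
optimum in terms of the prices they quote. The statements also become stronger.
The $\epsilon$ disappears, each element costs at most four queries, and the
memory is $3k$ elements for cardinality $k$, or $3b+1$ elements for standardized
capacity $b$.
\end{abstract}

\section{Introduction}

A set function is submodular when an element adds less to a larger set than to a
smaller one. Coverage functions and graph cuts are the standard examples. When
the function is monotone and the whole input is available, the greedy algorithm
has ratio $1-1/e$ under a cardinality constraint \cite{NWF78}.

In the streaming model the elements arrive in an arbitrary order and only a few
of them can be stored. The usual method is the sieve of Badanidiyuru et
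al.~\cite{BMKK14}. It accepts an element if its marginal value passes a threshold
computed from the optimum. Since the optimum is unknown, one copy is run for each
guess in a geometric grid, and the grid is moved as the stream goes by.

Sun, Zhang and Zhang \cite[Theorems 3 and 6]{SZZ23} use this method for
non-monotone functions. They obtain deterministic one-pass algorithms with ratio
$1/6-\epsilon$ for cardinality and $\frac1{4(d+1)}-\epsilon$ for $d$-knapsack.
For each guess they build two sets, following \cite{GRST10}, and run the
derandomized unconstrained algorithm of Buchbinder and Feldman \cite{BF18} on the
first. The analysis branches on whether a set fills up, and again on the value of
the optimal elements in the first set. Two more steps remove the assumption that
the optimum is known. The purpose of this paper is to prove their two theorems
without this machinery.

\subsection{Our Contribution}

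We keep three disjoint sets. Each quotes a price for the arriving element, which
goes to the set where its marginal value exceeds the price by the most.
Lemma~\ref{lem:main} analyzes this rule for arbitrary prices, and each theorem
follows from one choice of prices.
\begin{itemize}
\item For cardinality, the price is twice the smallest weight held by the set.
This gives ratio $1/6$ (Theorem~\ref{thm:card}).
\item For $d$-knapsack, the price is proportional to a moving average of the
densities accepted by the set. This gives ratio
$\frac{8}{27d+36}>\frac1{4(d+1)}$ (Theorem~\ref{thm:knap}).
\end{itemize}
These statements contain those of \cite{SZZ23} for every $\epsilon$, including
the bounds on memory and queries; see Table~\ref{tab:main}. The proofs use only
submodularity and non-negativity.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccccccc}
\hline
Constraint & Reference & Ratio & Memory & Queries & Guesses & Subroutine\\
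\hline\hline
Cardinality & \cite{SZZ23} & $1/6-\epsilon$ & $O(\frac{k\log k}{\epsilon})$ &
$O(\frac{\log k}{\epsilon})$ & Yes & \cite{BF18}\\
Cardinality & \cite{BDKP24} & $1/11.66$ & $O(n)$ & $2$ & No & None\\
Cardinality & Theorem~\ref{thm:card} & $1/6$ & $3k$ & $4$ & No & None\\
\hline\hline
$d$-knapsack & \cite{SZZ23} & $\frac1{4(d+1)}-\epsilon$ &
$O(\frac{b\log b}{\epsilon})$ & $O(\frac{\log b}{\epsilon})$ & Yes & \cite{BF18}\\
$d$-knapsack & Theorem~\ref{thm:knap} & $\frac8{27d+36}$ & $3b+1$ & $4$ & No & None\\
\hline
\end{tabular}
\caption{Deterministic one-pass algorithms for non-monotone functions. Memory
counts the elements kept between arrivals, and queries are counted per element.}
\label{tab:main}
\end{table}

\subsection{Related Work}

For the cardinality constraint, better ratios are known by heavier methods.
Alaluf et al.~\cite{AEFNS22} and Kuhnle \cite{Kuh20} combine sieves with an
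offline algorithm, reaching about $0.2689$ deterministically. Hajiaghayi, Mittal
and Monemizadeh \cite{HMM26} reach $4/9-\epsilon$ with randomization. The
shortest route to $1/6-\epsilon$ that we can assemble from earlier work takes the
twin greedy rule of Han et al.~\cite{HCCW20}, with its short analysis by Kuhnle
\cite[Section 3]{Kuh22}, and runs it inside a sieve. This avoids the
unconstrained subroutine. It still needs the grid of guesses, the argument that a
guess started late has missed nothing, and the distinction between full and
non-full sets. The proof below has none of these three steps.

Earlier deterministic algorithms that do not guess fall short of $1/6$. Kuhnle
\cite{Kuh22} obtains $1/(23.314+\epsilon)$. Closest to this paper is the work of
Balkanski, DiSilvio, Kuhnle and Peng \cite{BDKP24}, who let two copies of a
swapping algorithm compete by marginal value. They obtain $1/11.66$ for any
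matroid, while storing every element ever accepted.

Most of our ingredients are borrowed. Recording marginal values as weights, and
swapping when the weight doubles, is due to Chakrabarti and Kale \cite{CK15}.
Assigning an element by marginal value minus price comes from online allocation
\cite{FKMMP09} and $k$-submodular maximization \cite{EN22,SEN23}.
Lemma~\ref{lem:main} is an analogue of inequalities (1) and (2) of Spaeh, Ene and
Nguyen \cite{SEN23}. Growing more than two disjoint sets at once is due to
Feldman, Harshaw and Karbasi \cite{FHK23}. What we add is their combination, with
an accounting in which no set is charged its price for the optimal elements that
it accepted itself.

For knapsack constraints, \cite{SZZ23} builds on the monotone algorithm of Yu, Xu
and Cui \cite{YXC16}. For $d=1$, better ratios are known using an offline
subroutine \cite{CHT22} or randomization \cite{HMM26}. Thresholds proportional to
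the current value appear in \cite{BFS15,Kuh22}, and Pham et al.~\cite{PTHT23} use
them to obtain $1/19$ for one knapsack without guessing. Our moving average is a
variant of such a threshold, chosen so that the bound of Lemma~\ref{lem:main}
telescopes. Keeping the densest elements and the best large element is standard.

\subsection{Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:card} proves the main
inequality and the cardinality theorem. Section~\ref{sec:knap} applies the same
inequality to $d$-knapsack, and Section~\ref{sec:conc} closes with a remark and a
question.

\section{Preliminaries}\label{sec:pre}

Let $N$ be a set of $n$ elements, each of which appears once in the stream. We
write $S+u=S\cup\{u\}$, $f(X\mid S)=f(X\cup S)-f(S)$ and $x^+=\max\{x,0\}$, and
we omit the braces around singletons. Every function $h$ of elements other than
$f$ is extended to sets by $h(X)=\sum_{u\in X}h(u)$.

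\begin{definition}[Submodular Function]
A function $f:2^N\to\mathbb R$ is submodular if $f(u\mid T)\le f(u\mid S)$
whenever $S\subseteq T\subseteq N$ and $u\notin T$.
\end{definition}

Adding elements one at a time shows that, for any $T$ and any pairwise disjoint
$X_1,\dots,X_r$,
\begin{equation}\label{eq:subadd}
f(X_1\cup\dots\cup X_r\mid T)\le f(X_1\mid T)+\dots+f(X_r\mid T).
\end{equation}

\begin{definition}[Cardinality]
For an integer $k\ge1$, a set $S$ is feasible if $|S|\le k$.
\end{definition}

\begin{definition}[$d$-Knapsack]
Each element $u$ arrives with costs $c_1(u),\dots,c_d(u)\in[1,b]$. A set $S$ is
feasible if $c_j(S)\le b$ for all $1\le j\le d$.
\end{definition}

This is the standardized form used in \cite{SZZ23}. Every singleton is feasible,
and a feasible set has at most $b$ elements.

Throughout, $f$ is non-negative, submodular and given by a value oracle. We
assume neither monotonicity nor $f(\emptyset)=0$. The largest value of a feasible
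set is $\OPT$. Ties are broken by any fixed rule.

\section{Streaming Algorithm for Cardinality}\label{sec:card}

We first analyze the competition between three sets without reference to a
constraint. We then choose prices for the cardinality constraint.

\subsection{Streaming Algorithm with Arbitrary Prices}

Algorithm~\ref{alg:main} leaves two things open: the price $p_i(u)$ that set $i$
quotes when $u$ arrives, and the elements that a set discards. We call $w(u)$ the
\emph{weight} of $u$ and $g(u)$ its \emph{gain}. A rejected element has gain $0$.

\begin{algorithm}[ht]
\caption{Three Competing Sets}\label{alg:main}
\begin{algorithmic}[1]
\State $S_1,S_2,S_3\gets\emptyset$.
\For{each arriving element $u$}
  \State Choose $i\in\{1,2,3\}$ maximizing $f(u\mid S_i)-p_i(u)$.
  \State $g(u)\gets\bigl(f(u\mid S_i)-p_i(u)\bigr)^+$.
  \If{$g(u)>0$} \Comment{Set $i$ accepts $u$.}
    \State $w(u)\gets f(u\mid S_i)$ and $S_i\gets S_i+u$.
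    \State Discard zero or more elements of $S_i$.
  \EndIf
\EndFor
\State \Return the set of largest value among $S_1,S_2,S_3$.
\end{algorithmic}
\end{algorithm}

The algorithm remembers the three values $f(S_i)$, which start at $f(\emptyset)$.
An element therefore costs at most four queries: three for the marginal values
and one after discarding.

For the analysis only, let $A_i$ consist of all elements ever accepted by set
$i$. The sets $A_1,A_2,A_3$ are pairwise disjoint.

\begin{lemma}\label{lem:main}
At the end of Algorithm~\ref{alg:main}, we have $f(S_i)\ge f(\emptyset)+w(S_i)$
for each $i$, and every set $O$ of processed elements satisfies
\begin{equation}\label{eq:main}
2f(O)\le\sum_{i=1}^3
\Bigl[f(\emptyset)+w(A_i)+2g(O\cap A_i)+p_i(O\setminus A_i)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $S_i^u$ be the content of set $i$ just before $u$ arrives. It contains all
elements of the final $S_i$ that precede $u$, and it consists of elements of
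$A_i$ that precede $u$. Summing marginal values in order of arrival and using
submodularity, we get
\[
f(S_i)\ge f(\emptyset)+w(S_i)\qquad\text{and}\qquad
f(A_i)\le f(\emptyset)+w(A_i).
\]
For $u\in O\setminus A_i$ we have
$f(u\mid A_i)\le f(u\mid S_i^u)\le p_i(u)+g(u)$ by the definition of $g$. Hence,
by \eqref{eq:subadd},
\[
f(O\cup A_i)\le f(\emptyset)+w(A_i)+g(O\setminus A_i)+p_i(O\setminus A_i).
\]
Sum this over $i$. An accepted element lies outside exactly two of the $A_i$, so
the right side becomes that of \eqref{eq:main}. By \eqref{eq:subadd} and
non-negativity, the left side becomes
\[
3f(O)+\sum_{i=1}^3 f(A_i\mid O)
\ge 2f(O)+f(O\cup A_1\cup A_2\cup A_3)\ge 2f(O).\qedhere
\]
\end{proof}

\subsection{1-Pass Streaming Algorithm for Cardinality}

Let $m_i$ be the $k$-th largest weight in $S_i$, taken to be $0$ if $|S_i|<k$.
We complete Algorithm~\ref{alg:main} as follows.
\begin{description}
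\item[Price.] $p_i(u)=2m_i$, for the value of $m_i$ when $u$ arrives.
\item[Discard.] If $|S_i|=k+1$, remove an element of smallest weight.
\end{description}

\begin{theorem}\label{thm:card}
With these rules, Algorithm~\ref{alg:main} is a deterministic one-pass algorithm
such that:
\begin{itemize}
\item its output $S$ has $|S|\le k$ and $f(S)\ge\OPT/6$;
\item it keeps at most $3k$ elements between arrivals and makes at most four
queries per element.
\end{itemize}
\end{theorem}

\begin{proof}
Only the ratio needs an argument. An element $u$ accepted by set $i$ has
$w(u)>2m_i\ge0$, and its acceptance raises $w(S_i)$ by $w(u)-m_i\ge w(u)/2$. So at
the end
\begin{equation}\label{eq:card1}
w(A_i)\le 2w(S_i).
\end{equation}
The number $m_i$ never decreases. In terms of its final value, every price quoted
by set $i$ is thus at most $2m_i$, and every weight it discarded is at most
$m_i$. Also $g\le w$ on $A_i$. For an optimal set $O$, this gives
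\begin{equation}\label{eq:card2}
2g(O\cap A_i)+p_i(O\setminus A_i)
\le 2w(O\cap S_i)+2m_i|O\setminus S_i|\le 2w(S_i).
\end{equation}
The last step holds because $m_i>0$ forces $|S_i|=k\ge|O|$, so that
$m_i|O\setminus S_i|\le m_i|S_i\setminus O|\le w(S_i\setminus O)$.
Substituting \eqref{eq:card1} and \eqref{eq:card2} into Lemma~\ref{lem:main},
\[
2\,\OPT\le\sum_{i=1}^3\bigl[f(\emptyset)+4w(S_i)\bigr]
\le4\sum_{i=1}^3f(S_i)\le12f(S).\qedhere
\]
\end{proof}

\section{Streaming Algorithm for $d$-Knapsack}\label{sec:knap}

We replace the $d$ costs of an element by a single \emph{size}
\[
s(u)=\frac{3}{2b}\max_{1\le j\le d}c_j(u).
\]
Every set of size at most $3/2$ is feasible. Every feasible set has size at most
$3d/2$, since the maximum of the costs is at most their sum. Call $u$
\emph{small} if $s(u)\le1/2$, and \emph{big} otherwise.

\subsection{Streaming Algorithm for Small Elements}

The \emph{density} of an accepted element $u$ is $w(u)/s(u)$. Each set keeps a
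number $M_i$, initially $0$, which is a moving average of the densities it has
accepted. We run Algorithm~\ref{alg:main} on the small elements with these rules.
\begin{description}
\item[Price.] $p_i(u)=\frac32\,s(u)M_i$. If set $i$ accepts $u$, it then updates
$M_i\gets(1-s(u))M_i+w(u)$.
\item[Discard.] If $s(S_i)\ge1$, sort $S_i$ by non-increasing density and keep
the shortest prefix of size at least $1$.
\end{description}
Between arrivals $s(S_i)<1+1/2$, so $S_i$ is feasible. By induction, $M_i\ge0$
and all weights are positive.

\begin{lemma}\label{lem:avg}
The number $M_i$ never decreases, and at the end of the stream
\[
w(A_i)+2g(A_i)=3M_i\qquad\text{and}\qquad M_i\le w(S_i).
\]
\end{lemma}

\begin{proof}
Suppose that accepting $u$ changes $M_i$ from $M$ to $M'$. Since
$g(u)=w(u)-\frac32s(u)M$,
\[
3(M'-M)=3w(u)-3s(u)M=w(u)+2g(u)>0.
\]
So $M_i$ never decreases, and summing over $u\in A_i$ gives the identity.

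Let $\lambda$ be the largest density in $A_i\setminus S_i$, or $0$ if nothing was
discarded. From the moment an element of density $\lambda$ is discarded, the
elements of $S_i$ of density at least $\lambda$ form a prefix of size at least
$1$, and the discard rule keeps nothing outside it. So at the end all densities
in $S_i$ are at least $\lambda$, and $\lambda s(S_i)\ge\lambda$. Write the update
as
\[
M'-\lambda=(1-s(u))(M-\lambda)+\bigl(w(u)-\lambda s(u)\bigr).
\]
As $0\le1-s(u)\le1$, the quantity $(M_i-\lambda)^+$, which starts at $0$, grows
by at most $(w(u)-\lambda s(u))^+$ when $u$ is accepted. Therefore
\[
M_i-\lambda\le\sum_{u\in A_i}\bigl(w(u)-\lambda s(u)\bigr)^+
=w(S_i)-\lambda s(S_i)\le w(S_i)-\lambda.\qedhere
\]
\end{proof}

\subsection{1-Pass Streaming Algorithm for $d$-Knapsack}

The full algorithm treats the small elements as above. In the same pass it keeps
the big element $z$ with the largest value $f(z)$, if there is one. It returns
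the best of $S_1,S_2,S_3$ and $\{z\}$.

\begin{theorem}\label{thm:knap}
This is a deterministic one-pass algorithm such that:
\begin{itemize}
\item its output $S$ is feasible and
$f(S)\ge\frac{8}{27d+36}\,\OPT\ge\frac1{4(d+1)}\,\OPT$;
\item it keeps at most $3b+1$ elements between arrivals and makes at most four
queries per element.
\end{itemize}
\end{theorem}

\begin{proof}
Each $S_i$ is feasible and so has at most $b$ elements, and a big element costs
one query. It remains to prove the ratio. Let $O$ be optimal, and let $O'$ be the
set of its small elements. By Lemma~\ref{lem:avg}, the $i$-th bracket of
\eqref{eq:main} for the set $O'$ is at most
\[
f(\emptyset)+3M_i+\tfrac32s(O')M_i\le\bigl(3+\tfrac32s(O')\bigr)f(S),
\]
where we used $f(\emptyset)+M_i\le f(\emptyset)+w(S_i)\le f(S_i)\le f(S)$. Thus
$f(O')\le\bigl(\frac92+\frac94s(O')\bigr)f(S)$. Every big $u\in O$ satisfies
$f(u\mid O')\le f(u)\le f(S)\le\frac94s(u)f(S)$. Adding these bounds by
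\eqref{eq:subadd}, and using $s(O)\le3d/2$,
\[
\OPT\le\Bigl(\frac92+\frac94s(O)\Bigr)f(S)\le\frac{27d+36}{8}\,f(S).
\]
Finally, $27d+36<32(d+1)$ for all $d\ge1$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

Both theorems of Sun, Zhang and Zhang follow from inequality \eqref{eq:main},
with no guess of the optimum and no offline step.

We have not optimized the constants. For instance, with four sets the proof of
Lemma~\ref{lem:main} gives \eqref{eq:main} with four brackets and with both
factors $2$ replaced by $3$. Under the cardinality rules
$2(w(u)-m_i)=w(u)+g(u)$, so \eqref{eq:card1} sharpens to
$w(A_i)+g(A_i)=2w(S_i)$. Together with \eqref{eq:card2}, this keeps each bracket
at most $4f(S_i)$, and the ratio improves to $3/16$. We leave open the best ratio
of a deterministic one-pass algorithm with $O(k)$ memory and a constant number of
queries per element.

\end{document}
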